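# Local Chebyshev rate of limited-memory variable metric methods with accurate line searches and spread spectra

Claude

*Autonomous unpublished manuscript*

**Abstract:**

The limited-memory BFGS method and related variable metric methods are studied near a nondegenerate minimizer of a function with Lipschitz Hessian. The memory is arbitrary but fixed, and line searches are exact or use one secant step. If the starting gradient is small and spread over the spectrum of the Hessian, the methods obey, without restarts, the bound of the linear conjugate gradient method with a factor arbitrarily close to $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. The required neighbourhood does not depend on the dimension. The bound holds for a number of iterations proportional to the effective number of occupied spectral cells. In a Hilbert space it holds for all iterations when the spectral measure of the starting direction has an absolutely continuous part. If the density of this part is positive almost everywhere on the spectral interval, the Chebyshev factor is the exact limiting local rate, whatever the memory. For $\kappa\ge9$, a parameter-free restart test gives the upper bound with no spectral assumption.

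**Keywords:**
Unconstrained minimization, variable metric methods, limited-memory methods, quadratic termination property, local rate of convergence, Chebyshev bound

## 1 Introduction

This report concerns the speed of limited-memory variable metric (VM) line search methods near a minimizer $x^*$ of a function $f$ that need not be quadratic. The space is $\mathcal R^N$ or a real Hilbert space, with inner product $u^Tv$ and norm $|u|$. The iteration is $x_{k+1}=x_k+s_k$, $s_k=t_kd_k$, $d_k=-H_kg_k$, where $g_k=\nabla f(x_k)$ and $g_0\ne0$. It stops if a gradient vanishes. We write $y_k=g_{k+1}-g_k$, $b_k=s_k^Ty_k$ and $G=\nabla^2f(x^*)$.

Throughout, $\nabla f(x^*)=0$, $f$ is twice continuously differentiable on the ball $\mathcal B=\{x:|x-x^*|\le\mu/(2M)\}$, and

$$\mu I\preceq G\preceq LI,\qquad \|\nabla^2f(x)-G\|\le M|x-x^*|,\quad x\in\mathcal B, \tag{1.1}$$

where $0<\mu<L$. We suppose that $x_0\in\mathcal B$ and that the line searches are accurate in the sense that

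$$x_{k+1}\in\mathcal B,\qquad |g_{k+1}^Td_k|\le c_1|g_k|^2|d_k|. \tag{1.2}$$

Near $x^*$ this holds for exact line searches and also for a single secant step. We put

$$\kappa=L/\mu,\qquad q_*=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

Our aim is the estimate

$$|g_k|\le3\sqrt\kappa\,q^k|g_0| \tag{1.3}$$

for any prescribed $q\in(q_*,1)$ and sufficiently small $|g_0|$.

In Section 2 we define a class of methods that contains the limited-memory BFGS method (L-BFGS) with any memory. We prove that (1.3) holds as long as the ratios $|g_{k+1}|/|g_k|$ stay above a fixed positive threshold. In Section 3 we derive such a threshold from a condition on the spectral distribution of $g_0$. This gives (1.3) for the unmodified methods, over a number of steps that can be of order $N$ in $\mathcal R^N$, and for all steps when the starting direction has an absolutely continuous spectral component. If that component fills $[\mu,L]$, we also prove a matching lower bound. In Section 4 a restart test extends (1.3), for $q\ge1/2$, to all spectra, all starting directions and all $k$.

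## 2 Limited-memory methods near a minimizer

Our starting point is the report of Vlček and Lukšan [18], whose methods were designed for ill-conditioned problems. Under the assumptions of their quadratic termination theorem these methods, like L-BFGS (see [12], [1]), reduce to the conjugate gradient (CG) method. They then need $O(\sqrt\kappa)$ iterations per digit. For other strongly convex functions L-BFGS converges linearly (see [9], [10]), but to our knowledge no bound of order $\sqrt\kappa$ has been proved for it, even locally.

Continuity transfers the quadratic bound only to a number of steps fixed before the neighbourhood is chosen. Early errors do not disappear afterwards. Even on a quadratic, CG with a wrong first direction usually loses termination (see [3], [15]), and the classical local theory [2] therefore restarts periodically. Negative global results are known for related methods. Nonlinear CG steps can be as slow as steepest descent steps [4], and exact subspace methods with a window of length $m\ll\sqrt\kappa$ can need order $\kappa/m$ iterations per digit [8].

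We consider the following class. Fix $m\ge1$ and let $V_j=I-s_jy_j^T/b_j$. The operator $H_k$ is obtained from an initial operator $H_k^0$ by the updates

$$H\mapsto\varrho_j\frac{s_js_j^T}{b_j}+V_jHV_j^T,\qquad j=k-m,\dots,k-1, \tag{2.1}$$

in this order. Here and below, terms with a negative index are omitted. We require

$$H_k^0=\bar H_k+\zeta_kW_kW_k^T\succeq\frac1{c_0}I,\qquad 0\preceq\bar H_k\preceq c_0\sum_{j=k-m-1}^{k-1}\frac{s_js_j^T}{b_j}, \tag{2.2}$$

where $W_0=I$, $W_k\in\{I,V_{k-1}\}$ and $\zeta_k,\varrho_k\in[1/c_0,c_0]$.

L-BFGS is the case $\bar H_k=0$, $W_k=I$, $\varrho_k=1$, with constant $\zeta_k$ or the usual scaling $\zeta_k=b_{k-1}/|y_{k-1}|^2$.

The case $\bar H_k=U_kU_k^T$, $W_k=V_{k-1}$ covers some of the methods of [18]. For these, both projection vectors equal the step, the scaling parameter is one, the oldest of at most $m+1$ columns of $U_k$ is discarded, and the correction in Section 3 of [18] uses $m$ pairs. The columns of $U_k$ are then bounded linear combinations of the vectors $s_j/\sqrt{b_j}$ in (2.2), and one of them is $\sqrt{\varrho_{k-1}/b_{k-1}}\,s_{k-1}$. The discarding rule (2.15) of [18] is not covered.

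We call $\mu,L,M,m,c_0,c_1$ the *data* and use the notation

$$\delta_k=|g_k|,\quad p_k=\frac{H_kg_k}{\zeta_k},\quad \tau_k=\frac{\delta_k^2}{p_k^TGp_k},\quad \beta_k=\frac{\delta_{k+1}^2}{\delta_k^2},\quad \hat g_{k+1}=g_k-\tau_kGp_k,$$

$$e_k=\delta_k+\max_{k-m\le j<k}\frac{|g_k^Tg_j|}{\delta_k^2},\qquad E_k=e_0+\dots+e_k .$$

Note that $p_0=g_0$ and $e_0=\delta_0$.

In Section 2.1 we show that one iteration is a CG step with relative error $O(e_k)$. The main difficulty is that these errors feed back through the stored pairs. Section 2.2 gives an almost invariant quantity that controls the feedback, and Section 2.3 deduces that the sum of all errors is $O(\delta_0)$. The rate follows in Section 2.4.

### 2.1 Approximate conjugacy of the stored pairs

We write $a\asymp a'$ if $a/a'$ lies between two positive constants.

**Lemma 2.1.** *If $\delta_0$ is sufficiently small, then $C^{-1}I\preceq H_k\preceq CI$ and*

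$$|p_k|\asymp|s_k|\asymp|y_k|\asymp\delta_k,\quad b_k\asymp\delta_k^2,\quad t_k\asymp\tau_k\asymp1,\quad y_k=Gs_k+O(\delta_k^2),$$

$$\delta_k\le C\theta^{k-j}\delta_j,\qquad j\le k, \tag{2.3}$$

*where $\theta<1$. All constants, and the bound on $\delta_0$, depend only on the data.*

**Proof.** On $\mathcal B$ we have $(\mu/2)I\preceq\nabla^2f\preceq2LI$. Hence $|x_k-x^*|\asymp\delta_k$ and $f(x_k)-f(x^*)\asymp\delta_k^2$. For every nonzero step, $|y_j|\asymp|s_j|$, $b_j\asymp|s_j|^2$ and $\|V_j\|\le C$.

Suppose by induction that the preceding steps were nonzero and decreased $f$, so that $\delta_k\le C\delta_0$. All operators in (2.1) and (2.2) are bounded. The identity $v=V_j^Tv+y_js_j^Tv/b_j$ gives

$$|v|^2\le C\big(|V_j^Tv|^2+(s_j^Tv)^2/b_j\big).$$

Thus each of the at most $m$ updates preserves a uniform positive lower bound.

It follows that $|d_k|\asymp\delta_k$ and $-g_k^Td_k\asymp\delta_k^2$. By (1.2), $y_k^Td_k\asymp\delta_k^2$ for small $\delta_0$. Since $y_k=t_k\bar Gd_k$, where $\bar G$ is the mean Hessian on the step, we get $t_k\asymp1$ and $\|\bar G-G\|=O(\delta_k)$. Finally,

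$$f(x_k)-f(x_{k+1})\ge-g_{k+1}^Ts_k+\frac\mu4|s_k|^2\ge\frac{\delta_k^2}{C}.$$

So $f(x_k)-f(x^*)$ decreases by a fixed factor, which completes the induction and gives (2.3). □

The bounds on $H_k$ do not involve $c_1$. The secant stepsize $-g_k^Td_k/(\nabla f(x_k+d_k)-g_k)^Td_k$ equals $-g_k^Td_k/d_k^TGd_k+O(\delta_k)$. It therefore satisfies (1.2) with a suitable $c_1$, at the cost of two gradients per iteration.

We say that a run is *$r$-regular up to $n$* if

$$\delta_k\ge r\,\delta_{k-1},\qquad1\le k\le n.$$

For the rest of Section 2 we fix $r\in(0,1)$ and $q\in(q_*,1)$, and consider a run that is $r$-regular up to $n$, with $\delta_0$ sufficiently small. All constants, including the bound on $\delta_0$, may depend on the data, $r$ and $q$. They do not depend on $k$, $n$ or the space. By (2.3), $\delta_j\asymp\delta_k$ whenever $j,k\le n$ and $|j-k|\le2m+1$.

**Lemma 2.2.** *For $k\le n$,*

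$$g_k^Tp_j=O(\delta_k^3),\qquad k-m-1\le j<k, \tag{2.4}$$

$$p_k=g_k+\sum_{j=k-m}^{k-1}\frac{g_k^Ty_j}{\delta_j^2}\,p_j+O(\delta_k^2), \tag{2.5}$$

$$g_{k+1}=\hat g_{k+1}+O(\delta_k^2),\qquad p_k=g_k+\beta_{k-1}p_{k-1}+O(e_k\delta_k). \tag{2.6}$$

**Proof.** Fix $j$. We first prove by induction on $k$ that

$$|s_k^Ty_j|+|y_k^Ts_j|=O(\delta_k^3),\qquad j<k\le\min(n,j+m). \tag{2.7}$$

The two inner products differ by $O(\delta_k^3)$, because $G$ is symmetric. By (1.2) and the induction hypothesis,

$$g_k^Ts_j=g_{j+1}^Ts_j+\sum_{j<l<k}y_l^Ts_j=O(\delta_k^3). \tag{2.8}$$

In the construction of $H_k$, the operator obtained just after the update with pair $j$ maps $y_j$ to $\varrho_js_j$. For $j<l<k$, the vectors $V_l^Ty_j-y_j$, $V_ls_j-s_j$ and $s_ls_l^Ty_j/b_l$ are $O(\delta_k^2)$ by the induction hypothesis. Hence $H_ky_j=\varrho_js_j+O(\delta_k^2)$ and $s_k^Ty_j=-t_kg_k^TH_ky_j=O(\delta_k^3)$. The induction has at most $m$ steps, so (2.7) holds with a uniform constant. Now (2.8) is valid for $k\le j+m+1$, which is (2.4).

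By (2.2) and (2.4), $|\bar H_kg_k|^2\le\|\bar H_k\|\,g_k^T\bar H_kg_k=O(\delta_k^4)$. For the pairs in (2.1), $V_j^Tg_k-g_k$ and $s_js_j^Tg_k/b_j$ are $O(\delta_k^2)$. Therefore

$$p_k=V_{k-1}\cdots V_{k-m}W_kg_k+O(\delta_k^2).$$

The projections $Z_j=I-V_j$ satisfy $Z_iZ_j=O(\delta_k)$ for $i\ne j$ by (2.7), so

$$p_k=g_k-\sum_{j=k-m}^{k-1}\frac{y_j^Tg_k}{y_j^Tp_j}\,p_j+O(\delta_k^2).$$

With (2.4) this gives $g_k^Tp_k=\delta_k^2+O(\delta_k^3)$. Then (1.2) gives $-y_k^Tp_k=\delta_k^2+O(\delta_k^3)$ for every $k\le n$, and (2.5) follows.

Since $y_k=-t_k\zeta_kGp_k+O(\delta_k^2)$, we also get $t_k\zeta_k=\tau_k+O(\delta_k)$, which proves the first relation in (2.6). In (2.5), the coefficient of $p_{k-1}$ is $\beta_{k-1}+O(e_k)$ and the other coefficients are $O(e_k)$. This proves the second relation. □

Without its error term, (2.5) is a truncated recurrence of the kind used in flexible CG methods (see [13]).

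### 2.2 An almost invariant determinant

For complex $z\notin[\mu,L]$ put $R_z=(G-zI)^{-1}$ and $[u,v]=u^TGR_zv$. This form is symmetric and bilinear, and

$$[u,Gv]=u^TGv+z[u,v],\qquad[u,u]-|u|^2=z\,u^TR_zu. \tag{2.9}$$

Define

$$A_k(z)=\begin{pmatrix}[g_k,g_k]-\delta_k^2&[g_k,p_k]-\delta_k^2\\ [g_k,p_k]&[p_k,p_k]\end{pmatrix},\qquad T_k(z)=\begin{pmatrix}1&-\tau_kz\\1&\beta_k-\tau_kz\end{pmatrix},$$

and $\Delta_k(z)=\det A_k(z)/\delta_k^4$. Determinants of this type generate the integrals of discrete Neumann systems (see e.g. [11]), which suggested the definition.

Choose $0<\mu'<\mu$ and $L'>L$ such that $\kappa'=L'/\mu'$ satisfies

$$\kappa'\le\frac94\kappa,\qquad\frac{\sqrt{\kappa'}-1}{\sqrt{\kappa'}+1}\le q.$$

Let $\Omega$ be the closed exterior of the circle with diameter $[\mu',L']$.

**Lemma 2.3.** *For $k<n$, uniformly on any fixed compact subset of $\Omega$,*

$$A_{k+1}=T_kA_kT_k^T+O(e_{k+1}\delta_k^2). \tag{2.10}$$

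*Moreover, $|\Delta_k(z)|\le CE_k$ for all $z\in\Omega$ and $k\le n$.*

**Proof.** Suppose first that the errors in (2.6) vanish. We omit the index $k$ and write $+$ for $k+1$. From $g_+=g-\tau Gp$, $\tau p^TGp=\delta^2$ and (2.9) we get

$$[g_+,p]=[g,p]-\delta^2-\tau z[p,p],$$

$$g_+^TR_zg_+=g^TR_zg-\tau\big(2[g,p]-\delta^2\big)+\tau^2z[p,p]. \tag{2.11}$$

Consequently

$$\begin{pmatrix}1&-\tau z\\0&1\end{pmatrix}A\begin{pmatrix}1&0\\-\tau z&1\end{pmatrix}=\begin{pmatrix}[g_+,g_+]-\delta_+^2&[g_+,p]\\ [g_+,p]+\delta^2&[p,p]\end{pmatrix}.$$

Multiply this by $\begin{pmatrix}1&0\\1&\beta\end{pmatrix}$ on the left and by its transpose on the right. Since $p_+=g_++\beta p$ and $\beta\delta^2=\delta_+^2$, the result is $TAT^T=A_+$. The errors in (2.6) change each entry by $O(e_{k+1}\delta_k^2)$, which proves (2.10).

As $\det T_k=\beta_k$, relation (2.10) gives $\Delta_{k+1}=\Delta_k+O(e_{k+1})$ on the boundary of $\Omega$. The two columns of $A_0$ are equal, so $\Delta_0=0$. Thus $|\Delta_k|\le CE_k$ on the boundary. The function $\Delta_k$ is analytic outside $[\mu,L]$, including infinity, and the maximum principle completes the proof. □

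The determinant also controls the conjugacy of directions that are not stored at the same time.

**Lemma 2.4.** *If $l<k\le n$ and $k-l\le2m$, then $p_k^TGp_l=O(E_k\delta_k^2)$.*

**Proof.** Fix $l$ and use induction on $k$. Divide all vectors by $\delta_l$, so that $|g_l|=1$, leaving the numbers $e_j$ unchanged.

Let $(\psi,\tilde\psi)$ be the second row of $T_{k-1}\cdots T_l$, and let $\varphi=[p_k,p_l]$. The polynomial $\psi$ has degree $k-l-1$, bounded coefficients and leading coefficient $\prod_{l<j<k}(-\tau_j)$. Also $\varphi=O(1/|z|)$. We can therefore fix a constant $\Lambda>L'$ such that $|\varphi+\psi|\ge1/2$ for $|z|\ge\Lambda$. The following estimates are taken on $|z|=\Lambda$.

By (2.6) and (2.9), the vectors $u_j=([g_j,p_l],[p_j,p_l])^T$ satisfy

$$u_{j+1}=T_j\Big(u_j-\tau_j\,p_j^TGp_l\,(1,0)^T\Big)+O(e_{j+1}),\qquad l\le j<k.$$

For $j=l$, the vector in parentheses is the second column of $A_l$. For $l<j<k$, it is $u_j+O(E_k)$ by the induction hypothesis. Hence $(\psi,\tilde\psi)A_l(0,1)^T=\varphi+O(E_k)$.

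The off-diagonal entries of $A_l$ differ by one. Using also (2.10), we obtain

$$\begin{pmatrix}\psi&\tilde\psi\\0&1\end{pmatrix}A_l\begin{pmatrix}\psi&0\\\tilde\psi&1\end{pmatrix}=\begin{pmatrix}[p_k,p_k]&\varphi\\\varphi+\psi&[p_l,p_l]\end{pmatrix}+O(E_k).$$

Both matrices are bounded, and the one on the left has determinant $\psi^2\Delta_l=O(E_k)$. Thus

$$\varphi=\frac{[p_k,p_k]\,[p_l,p_l]}{\varphi+\psi}+O(E_k).$$

The quotient is analytic for $|z|\ge\Lambda$ and is $O(|z|^{-2})$ at infinity, so its integral over $|z|=\Lambda$ vanishes. The integral of $\varphi$ is $-2\pi i\,p_k^TGp_l$. Hence $p_k^TGp_l=O(E_k)$. The induction has at most $2m$ steps. □

### 2.3 Relationship with the conjugate gradient method

We now show that an old error enters a new one only after multiplication by a small factor.

**Theorem 2.1.** *If the run is $r$-regular up to $n$ and $\delta_0$ is sufficiently small, then $E_n\le C\delta_0$. Neither $C$ nor the bound on $\delta_0$ depends on $n$ or on the space.*

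**Proof.** Let $1\le k\le n$. For $k-2m\le l<k$, relations (1.2), (2.6) and Lemma 2.4 give

$$g_k^Tp_l=g_{l+1}^Tp_l-\sum_{l<j<k}\tau_j\,p_j^TGp_l+O(\delta_k^3)=O(E_{k-1}\delta_k^2). \tag{2.12}$$

For $k-m\le j<k$, take the inner product of $g_k$ with (2.5) written for the index $j$:

$$g_k^Tg_j=g_k^Tp_j-\sum_{l=j-m}^{j-1}\frac{g_j^Ty_l}{\delta_l^2}\,g_k^Tp_l+O(\delta_k^3).$$

Since $j-1\ge k-m-1$, the terms containing $p_j$ and $p_{j-1}$ are $O(\delta_k^3)$ by (2.4). In each remaining term the coefficient is $O(e_j)$, and (2.12) applies. Therefore

$$e_k\le C\Big(\delta_k+E_{k-1}\sum_{j=k-m}^{k-1}e_j\Big).$$

Summing and using (2.3), we get $E_k\le C'(\delta_0+E_{k-1}^2)$ with some $C'\ge1$. If $4C'^2\delta_0\le1$, induction from $E_0=\delta_0$ gives $E_k\le2C'\delta_0$. □

By (2.6), a regular run thus follows the Fletcher–Reeves recurrence with relative errors whose sum is $O(\delta_0)$, however long the run is.

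### 2.4 Chebyshev bound for regular runs

Following an idea from the rounding error analysis of Paige [14] and Greenbaum [6], we interpret the numbers $\delta_k$ as exact CG residual norms for a tridiagonal matrix. The determinant locates the spectrum of this matrix uniformly in its order.

We use the classical extremal property of Chebyshev polynomials (see [17]). Over polynomials of degree at most $k$ with $P(0)=1$,

$$q_*^k\le\min_P\max_{[\mu,L]}|P|=\frac2{q_*^{-k}+q_*^k}\le2q_*^k. \tag{2.13}$$

The corresponding minimum for $[\mu',L']$ is at most $2q^k$.

**Theorem 2.2.** *Let $r\in(0,1)$ and $q\in(q_*,1)$. There is $\bar\delta>0$, depending only on the data, $r$ and $q$, with the following property. If a run of a method (2.1), (2.2) with line searches (1.2) has $\delta_0\le\bar\delta$ and is $r$-regular up to $n$, then for $k\le n$*

$$\delta_k\le3\sqrt\kappa\,q^k\delta_0,\qquad\Big(\sum_{j=0}^k\delta_j^{-2}\Big)^{-1/2}\le2q^k\delta_0. \tag{2.14}$$

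**Proof.** Let $J$ be the symmetric tridiagonal matrix with indices $0,\dots,n$ and entries

$$J_{kk}=\frac1{\tau_k}+\frac{\beta_{k-1}}{\tau_{k-1}},\qquad J_{k,k+1}=-\frac{\sqrt{\beta_k}}{\tau_k}.$$

Elimination of the directions from (2.6) gives

$$Gg_k=J_{kk}g_k-\frac1{\tau_k}\hat g_{k+1}-\frac{\beta_{k-1}}{\tau_{k-1}}g_{k-1}+O(e_k\delta_k),\qquad k\le n. \tag{2.15}$$

(a) For real $z\in\Omega$ and $0\le k\le n$ put

$$a_k=\frac{g_k^TR_zg_k}{\delta_k^2},\qquad\hat a_k=\frac{\hat g_{k+1}^TR_z\hat g_{k+1}}{\delta_k^2},\qquad\gamma_k=\frac12+\frac{g_k^TR_z\hat g_{k+1}}{\tau_k\delta_k^2}.$$

Then $\gamma_k=a_k/\tau_k-[g_k,p_k]/\delta_k^2+1/2$. Identity (2.11) holds exactly for $\hat g_{k+1}$, so squaring gives

$$\gamma_k^2=\frac{a_k\hat a_k}{\tau_k^2}+\frac14-\Delta_k. \tag{2.16}$$

Here $a_k\hat a_k\ge0$, because $R_z$ is definite. By Lemma 2.3 and Theorem 2.1, $|\Delta_k|\le C\delta_0$. For small $\delta_0$, therefore, $\gamma_k$ has no zero on $(-\infty,\mu']$ or $[L',\infty)$. It tends to $1/2$ at infinity, so it is positive on both half-lines.

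(b) Now let $z=\mu'$ or $z=L'$. Set $\omega_k=|J_{k,k+1}|\sqrt{a_ka_{k+1}}$ for $0\le k<n$, and set $\omega_{-1}=\omega_n=0$, $\gamma_{-1}=1/2$. For $k<n$ we have $\hat a_k=\beta_ka_{k+1}+O(\delta_k)$. Hence (2.16) gives $\gamma_k^2\ge\omega_k^2+1/8$ for small $\delta_0$. The $\omega_k$ are bounded, so

$$\gamma_k\ge\omega_k+1/C,\qquad-1\le k\le n.$$

Subtract $zg_k$ from both sides of (2.15) and multiply by $g_k^TR_z/\delta_k^2$. For small $\delta_0$ this yields

$$(J_{kk}-z)a_k=\gamma_k+\gamma_{k-1}+O(e_k)>\omega_k+\omega_{k-1}.$$

Let $D=\mathrm{diag}(|a_k|^{1/2})$, evaluated at the chosen $z$. The $a_k$ are positive at $\mu'$ and negative at $L'$. Thus $D(J-\mu'I)D$ and $D(L'I-J)D$ have positive diagonals and are strictly diagonally dominant. It follows that $\mu'I\prec J\prec L'I$.

(c) Let $\tilde g_k\in\mathcal R^{n+1}$ be $\delta_k$ times the coordinate vector with index $k$. Put $\tilde p_k=\tilde g_k+\beta_{k-1}\tilde p_{k-1}$. The definition of $J$ gives, by induction, $\tilde g_{k+1}=\tilde g_k-\tau_kJ\tilde p_k$ for $k<n$.

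Hence $\tilde g_k=P_k(J)\tilde g_0$, where $P_k$ has degree $k$ and $P_k(0)=1$. These vectors are mutually orthogonal, so they are the CG residuals for $J$. CG minimizes the residual in the norm defined by $J^{-1}$. Together with (b) and the Chebyshev bound on $[\mu',L']$, this gives

$$\delta_k\le2\sqrt{\kappa'}\,q^k\delta_0\le3\sqrt\kappa\,q^k\delta_0 .$$

Finally, every vector $P(J)\tilde g_0$ with $\deg P\le k$ and $P(0)=1$ is an affine combination of $\tilde g_0,\dots,\tilde g_k$. Its norm is therefore at least $(\sum_{j\le k}\delta_j^{-2})^{-1/2}$. Choosing the extremal polynomial proves the second inequality. □

## 3 Rate of convergence without restarts

Regularity is a property of the run, and we now derive it from the starting point. On a quadratic, it means that the off-diagonal entries of the Lanczos matrix stay away from zero. This is known to hold in the presence of absolutely continuous spectrum [5]. We need a quantitative version that survives perturbations, and obtain it by the method of positive commutators (see [16]).

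**Lemma 3.1.** *Let $K^T=-K$, $\|K\|\le1$ and $S=(KG-GK)/2$. Under the assumptions of Theorem 2.1,*

$$\frac{g_{n+1}^TKg_n}{\tau_n\delta_n^2}=\sum_{k=0}^n\frac{g_k^TSg_k}{\delta_k^2}+O(\delta_0), \tag{3.1}$$

$$\frac{g_n^TKp_n}{\delta_n^2}=\sum_{k=0}^{n-1}\frac{p_k^TSp_k}{p_k^TGp_k}+O(\delta_0), \tag{3.2}$$

*with constants independent of $K$ and $n$.*

**Proof.** For every $v$ we have $v^TKv=0$ and $v^TSv=v^TKGv=-v^TGKv$. In (2.15) we may replace $\hat g_{k+1}$ by $g_{k+1}$. Multiplication by $g_k^TK/\delta_k^2$ then gives

$$\frac{g_k^TSg_k}{\delta_k^2}=\frac{g_{k+1}^TKg_k}{\tau_k\delta_k^2}-\frac{g_k^TKg_{k-1}}{\tau_{k-1}\delta_{k-1}^2}+O(e_k).$$

Similarly, (2.6) gives for $k<n$

$$\frac{g_{k+1}^TKp_{k+1}}{\delta_{k+1}^2}=\frac{\hat g_{k+1}^TKp_k}{\delta_k^2}+O(e_{k+1})=\frac{g_k^TKp_k}{\delta_k^2}+\frac{p_k^TSp_k}{p_k^TGp_k}+O(e_{k+1}).$$

Sum both relations and apply Theorem 2.1. □

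For $h>0$, let $\Pi_i$ be the spectral projector of $G$ for the cell $[ih,(i+1)h)$. We measure the effective number of cells occupied by a vector $v\ne0$ by

$$\nu_h(v)=\frac{\big(\sum_i|\Pi_iv|\big)^2}{|v|^2}.$$

Thus $h\nu_h(v)$ is the effective length of the part of the spectrum that $v$ occupies.

**Theorem 3.1.** *Let $\sigma>0$ and $q\in(q_*,1)$. There are $r>0$ and $\bar\delta>0$, depending only on the data, $\sigma$ and $q$, with the following property. Suppose that $|g_0|\le\bar\delta$ and $h\nu_h(g_0)\ge\sigma$ for some $h>0$. Then every method (2.1), (2.2) with line searches (1.2) satisfies*

$$r\,|g_{k-1}|\le|g_k|\le3\sqrt\kappa\,q^k|g_0|,\qquad1\le k\le\nu_h(g_0)/5 .$$

**Proof.** For the indices with $\Pi_ig_0\ne0$, put $u_i=\Pi_ig_0/|\Pi_ig_0|$. These vectors are orthonormal. Define

$$u=\sum_iu_i,\qquad K=\frac1\pi\sum_{i\ne j}\frac{u_iu_j^T}{j-i}.$$

Hilbert's inequality (see [7]) states that the matrix with zero diagonal and off-diagonal entries $1/(j-i)$ has norm at most $\pi$. Hence $\|K\|\le1$.

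The operator $G'=\sum_i(i+\frac12)h\,\Pi_i$ satisfies $\|G-G'\|\le h/2$ and

$$KG'-G'K=\frac h\pi\Big(uu^T-\sum_iu_iu_i^T\Big).$$

Since $1/(2\pi)+1/2<2/3$, we get

$$S\succeq\frac h{2\pi}uu^T-\frac{2h}3I .$$

Also $(u^Tg_0)^2=\nu\delta_0^2$, where $\nu=\nu_h(g_0)$.

By Lemma 2.1, $\tau_k\ge\underline\tau>0$, where $\underline\tau$ depends only on the data. Set $r=\min(1/2,\underline\tau\sigma/80)$. Suppose that the run is $r$-regular up to $n$, which is trivially true for $n=0$, and that $n+1\le\nu/5$. Then (3.1) gives

$$\frac{\delta_{n+1}}{\tau_n\delta_n}\ge h\nu\Big(\frac1{2\pi}-\frac2{15}\Big)-C\delta_0\ge\frac\sigma{40}-C\delta_0\ge\frac\sigma{80},$$

provided that $\bar\delta$ is small, independently of $n$ and $h$. So the run is $r$-regular up to $n+1$. Induction and Theorem 2.2 finish the proof. □

For example, let $G$ have $N$ equally spaced simple eigenvalues from $\mu$ to $L$, and let the components of $g_0$ in the eigenbasis have equal moduli. With $h=(L-\mu)/(N-1)$ we get $\nu_h=N$ and can take $\sigma=L-\mu$. Then (1.3) holds for $N/5$ iterations, in a neighbourhood independent of $N$. The lower bound in the theorem cannot last for a higher order of steps, because on a quadratic the method terminates at step $N$.

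In a Hilbert space we can let $h$ tend to zero. Identity (3.2) then also gives a sharp lower bound on the rate.

**Theorem 3.2.** *Let $v$ be a unit vector whose spectral measure with respect to $G$ has a nonzero absolutely continuous part, with density $w$. Let $0<\varepsilon<\min(q_*,1-q_*)$. There is $\bar\delta>0$ such that every run of a method (2.1), (2.2) with line searches (1.2) and*

$$0<|g_0|\le\bar\delta,\qquad\Big|\frac{g_0}{|g_0|}-v\Big|\le\bar\delta$$

*satisfies*

$$|g_k|\le3\sqrt\kappa\,(q_*+\varepsilon)^k|g_0|\quad\text{for all }k\ge0. \tag{3.3}$$

*If $w>0$ almost everywhere on $[\mu,L]$, then $\bar\delta$ can be chosen so that also*

$$q_*-\varepsilon\le\liminf_{k\to\infty}|g_k|^{1/k}\le\limsup_{k\to\infty}|g_k|^{1/k}\le q_*+\varepsilon. \tag{3.4}$$

**Proof.** (a) The Schwarz inequality on each cell gives $\sqrt h\sum_i|\Pi_iv|\ge\int\sqrt w\,d\lambda$. For $h\le1$, the norm $x\mapsto\sqrt h\sum_i|\Pi_ix|$ is at most $\sqrt{L-\mu+2}\,|x|$. For small $\bar\delta$ it follows that

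$$h\nu_h(g_0)\ge\sigma:=\frac14\Big(\int\sqrt w\,d\lambda\Big)^2>0\quad\text{for all }h\le1.$$

Apply Theorem 3.1 with $q=q_*+\varepsilon$ and let $h\to0$. The run is $r$-regular for all indices, and (3.3) holds.

(b) Assume now that $w>0$ almost everywhere on $[\mu,L]$. The closed span of $v,Gv,G^2v,\dots$ contains an invariant subspace that can be identified with $L^2([\mu,L],d\lambda)$. On it, $G$ acts as multiplication by $\lambda$.

Divide $[\mu,L]$ into intervals $I_i$ of equal length $h$, with midpoints $\lambda_i$ and indicator functions $\chi_i$. Let $F_i$ be the orthogonal projector onto $L^2(I_i)$, which commutes with $G$. Define

$$(K_i\phi)(\lambda)=\frac1\pi\,\mathrm{p.v.}\!\int_{I_i}\frac{\phi(\lambda')}{\lambda'-\lambda}\,d\lambda',\qquad\lambda\in I_i,$$

on $L^2(I_i)$, and $K_i=0$ on its orthogonal complement. This is a compression of the Hilbert transform, so $K_i^T=-K_i$ and $\|K_i\|\le1$. Moreover,

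$$\tfrac12(K_iG-GK_i)=\frac1{2\pi}\chi_i\chi_i^T\succeq0 .$$

Let $\bar p_k$ be the linear CG directions for $G$ with initial residual $v$. They form a $G$-orthogonal basis of the closed span of the $G^kv$. Parseval's identity gives

$$\sum_{k\ge0}\frac{(\chi_i^T\bar p_k)^2}{\bar p_k^TG\bar p_k}=\chi_i^TG^{-1}\chi_i\ge\frac hL.$$

Choose $n_0$ so that the sum over $k<n_0$ exceeds $h/(2L)$ for every $i$. By (2.6) and Theorem 2.1, $p_k/\delta_0\to\bar p_k$ for each fixed $k$ as $\bar\delta\to0$, uniformly over the runs considered. For $K=K_i$, all terms of the sum in (3.2) are nonnegative. Thus, for small $\bar\delta$,

$$g_k^TK_ip_k\ge\frac h{16L}\,\delta_k^2\quad\text{for all }i\text{ and all }k\ge n_0. \tag{3.5}$$

(c) Fix an integer $\ell\ge1$. Below, $C$ is independent of $\ell$ and $h$, and $C_\ell$ is independent of $h$. For $k\ge n_0$, let $(P,Q)$ be the first row of $T_{k+\ell-1}\cdots T_k$. These polynomials have degree at most $\ell$ and coefficients bounded by $C_\ell$, and $P(0)=1$. By (2.6) and Theorem 2.1,

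$$|g_{k+\ell}-P(G)g_k-Q(G)p_k|\le C_\ell\,\delta_0\delta_k.$$

Therefore

$$F_ig_{k+\ell}=P(\lambda_i)F_ig_k+Q(\lambda_i)F_ip_k+\xi_i,\qquad\Big(\sum_i|\xi_i|^2\Big)^{1/2}\le C_\ell(h+\delta_0)\delta_k.$$

Take the inner product with $K_ip_k$. The term with $Q$ vanishes by skew symmetry, and we obtain

$$|P(\lambda_i)|\,g_k^TK_ip_k\le\big(|F_ig_{k+\ell}|+|\xi_i|\big)\,|F_ip_k|.$$

Sum over $i$, use (3.5), the Schwarz inequality and $|p_k|\le C\delta_k$, and compare the Riemann sum with the integral. This gives

$$\int_\mu^L|P|\,d\lambda\le C\,\frac{\delta_{k+\ell}}{\delta_k}+C_\ell(h+\delta_0). \tag{3.6}$$

By (2.13), $\max_{[\mu,L]}|P|\ge q_*^\ell$. Markov's inequality (see [17]) states that $\max|P'|\le2\ell^2\max|P|/(L-\mu)$ on this interval. Hence $|P|\ge q_*^\ell/2$ on a subinterval of length $(L-\mu)/(4\ell^2)$. The left-hand side of (3.6) is thus at least $(L-\mu)q_*^\ell/(8\ell^2)$.

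First choose $\ell$ with $(L-\mu)q_*^\ell/(16C\ell^2)\ge(q_*-\varepsilon)^\ell$. Then choose $h$, and finally $\bar\delta$, so small that (3.5) holds and the last term of (3.6) is at most $(L-\mu)q_*^\ell/(16\ell^2)$. We get $\delta_{k+\ell}\ge(q_*-\varepsilon)^\ell\delta_k$ for all $k\ge n_0$. Together with (3.3), this proves (3.4). □

The conditions on $g_0$ hold at $x_0=x^*+tG^{-1}v$ for all small $t>0$. If $G$ has any absolutely continuous spectrum, the vectors $v$ excluded from (3.3) lie in a proper closed subspace.

An example for (3.4) is

$$f(x)=\sum_{i\in\mathbb Z}\Big(\frac\mu2x_i^2+\frac12(x_{i+1}-x_i)^2+x_i^4\Big)$$

on $\ell^2(\mathbb Z)$, where the $x_i$ denote coordinates and $L=\mu+4$. Any finitely supported unit vector $v$ is admissible, since its Fourier transform is a nonzero trigonometric polynomial. As the starting point approaches $x^*$ along the corresponding ray, the asymptotic rate of L-BFGS tends to $q_*$ for every fixed memory $m$.

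## 4 Restart formula

For a general spectrum, a step can reduce the gradient so much that regularity is lost. The gain from such a step is large enough to pay for clearing the memory.

Let $k_0$ be the index of the latest start, initially zero. If

$$16\,|g_{k+1}|^2\sum_{j=k_0}^k|g_j|^{-2}<1, \tag{4.1}$$

we discard all stored vectors and start again from $x_{k+1}$, with $k_0=k+1$. The test needs one extra scalar and no constant of the problem.

**Theorem 4.1.** *Let $q\in(q_*,1)$ and $q\ge1/2$. There is $\bar\delta>0$, depending only on the data and $q$, such that every method (2.1), (2.2) with line searches (1.2) and restarts (4.1) satisfies (1.3) for all $k$, whenever $|g_0|\le\bar\delta$.*

**Proof.** Consider one cycle, beginning at $k_0$ with $\delta_{k_0}\le\bar\delta$. By (2.3), $\delta_k^2\sum_{j=k_0}^k\delta_j^{-2}\le C$, where $C\ge1$ depends only on the data. Every step that does not cause a restart therefore has $\delta_{k+1}\ge r\delta_k$, with $r=1/(4\sqrt C)$.

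Take $\bar\delta$ from Theorem 2.2 for this $r$. Within the cycle, (2.14) gives $\delta_k\le3\sqrt\kappa\,q^{k-k_0}\delta_{k_0}$. If (4.1) occurs, the second inequality in (2.14) gives

$$\delta_{k+1}<\tfrac12\,q^{k-k_0}\delta_{k_0}\le q^{k+1-k_0}\delta_{k_0}.$$

By induction, every cycle begins with $\delta_{k_0}\le q^{k_0}\delta_0\le\bar\delta$, and (1.3) follows. □

For $\kappa\ge9$ the restriction $q\ge1/2$ is automatic.

All the results are local. The radius $\bar\delta$ has not been optimized, and our estimates for it deteriorate quickly as $m$ or $\kappa$ grows. We make no claim for line searches that satisfy only the Wolfe conditions, or about the Chebyshev rate of a method without restarts after regularity has been lost.

## References

[1] R.H. Byrd, J. Nocedal, R.B. Schnabel: *Representations of quasi-Newton matrices and their use in limited memory methods*, Math. Programming 63 (1994) 129-156.

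[2] A.I. Cohen: *Rate of convergence of several conjugate gradient algorithms*, SIAM J. Numer. Anal. 9 (1972) 248-259.

[3] H. Crowder, P. Wolfe: *Linear convergence of the conjugate gradient method*, IBM J. Res. Develop. 16 (1972) 431-433.

[4] S. Das Gupta, R.M. Freund, X.A. Sun, A. Taylor: *Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses*, arXiv:2301.01530.

[5] J. Dombrowski: *Quasitriangular matrices*, Proc. Amer. Math. Soc. 69 (1978) 95-96.

[6] A. Greenbaum: *Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences*, Linear Algebra Appl. 113 (1989) 7-63.

[7] G.H. Hardy, J.E. Littlewood, G. Pólya: *Inequalities*, Cambridge University Press, Cambridge, 1952.

[8] I. Kuruzov, I. Dorofeev, A. Gasnikov: *Forgetting matters: when subspace optimization accelerates without the strong convexity parameter*, arXiv:2611.00727.

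[9] D.C. Liu, J. Nocedal: *On the limited memory BFGS method for large scale optimization*, Math. Programming 45 (1989) 503-528.

[10] F. Mannel: *A globalization of L-BFGS and the Barzilai-Borwein method for nonconvex unconstrained optimization*, arXiv:2401.03805.

[11] J. Moser, A.P. Veselov: *Discrete versions of some classical integrable systems and factorization of matrix polynomials*, Comm. Math. Phys. 139 (1991) 217-243.

[12] J. Nocedal: *Updating quasi-Newton matrices with limited storage*, Math. Comp. 35 (1980) 773-782.

[13] Y. Notay: *Flexible conjugate gradients*, SIAM J. Sci. Comput. 22 (2000) 1444-1460.

[14] C.C. Paige: *Accuracy and effectiveness of the Lanczos algorithm for the symmetric eigenproblem*, Linear Algebra Appl. 34 (1980) 235-258.

[15] M.J.D. Powell: *Some convergence properties of the conjugate gradient method*, Math. Programming 11 (1976) 42-49.

[16] C.R. Putnam: *Commutation Properties of Hilbert Space Operators and Related Topics*, Springer, Berlin, 1967.

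[17] T.J. Rivlin: *Chebyshev Polynomials*, John Wiley & Sons, New York, 1990.

[18] J. Vlček, L. Lukšan: *New class of limited-memory variationally-derived variable metric methods*, Report V-973, Prague, ICS AS CR, 2006.
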